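# Restacking: What Crystal Graphs Lose Without Torsion Angles

Claude

*Autonomous unpublished manuscript*

## Abstract

The crystal representation of PerCNet stores four numbers $(d,\alpha,\beta,\gamma)$ on each edge. The first three locate a neighbor in the frame of one atom, and the torsion angle $\gamma$ relates the frames of two atoms. We ask which crystals need $\gamma$. Once the cutoff exceeds an absolute constant times the covering radius, we prove that only stacking information can be lost: two crystals that message passing on $(d,\alpha,\beta)$ cannot separate consist of the same parallel slabs, turned against each other by multiples of $60^\circ$ or $90^\circ$. A converse holds up to an additive constant in the cutoff. In particular, every cubic crystal is determined without $\gamma$. No genericity is assumed, and the constant does not depend on the unit cell, the number of atoms or the smallest interatomic distance. The constant we obtain is very large.

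## 1 Introduction

A network can predict different properties for two crystals only if its input distinguishes them. Huang, Xing, Ji and Yang [1] address this many-to-one issue by attaching a distance $d$, a bond angle $\alpha$ and two dihedral angles $\beta,\gamma$ to every edge of the crystal graph.

The two dihedral angles have different roles. The triple $(d,\alpha,\beta)$ describes the neighborhood of one atom up to rotation. The angle $\gamma$ says how two adjacent neighborhoods are turned about their common edge, and the reconstruction in [1] uses it whenever it passes to a new atom.

In a solid, adjacent neighborhoods overlap, and the overlap usually fixes their relative position. This fails when the overlap has a rotational symmetry, which is common in crystals. One could then imagine turning a finite cluster, a column, a layer or an interpenetrating region without changing any neighborhood. We ask which of these possibilities occur.

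Our contribution has three parts.

- We classify the failures. If the cutoff is at least $10^{10}R$, where $R$ is the covering radius, crystals that cannot be separated without $\gamma$ are restackings of each other. We also prove a converse.
- We deduce that all cubic crystals, and all crystals without a thick slab having two short periods, are determined at this cutoff, however large their cells are.
- We show that restacking occurs at every cutoff, that $\gamma$ does not remove it when ties are treated symmetrically, and that the classification fails if the sign of $\beta$ is dropped.

The constant is far above practical cutoffs. The content of the theorem is that one constant serves for all crystals.

## 2 Related work

PerCNet adapts the nearest-neighbor frames of ComENet [2] to crystals. ComFormer [3] obtains completeness by supplying lattice vectors, which are global data. The test we study is the invariant geometric Weisfeiler–Leman test of Joshi et al. [4]. They show that it cannot separate graphs with identical one-hop neighborhoods, but do not describe which crystals are related in this way. Positive results are known for generic sparse graphs [5], generic periodic frameworks [6] and finite point clouds [7]. Isosets [8] classify all crystals, using a radius that depends on the crystal.

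The closest mathematical work is the local theory of Delone sets. Its local criterion [9, Theorem 5] extends local congruences to global ones, provided that the symmetry groups of all clusters agree at two radii. Our Lemma 1 adapts that argument. When all atoms have congruent clusters, radius $10R$ suffices without this hypothesis [10]. We allow arbitrarily many kinds of atoms and make no hypothesis on their groups. Then no fixed radius suffices, and the problem becomes that of describing the exceptions.

Layered exceptions are classical. They underlie the order–disorder theory of polytypes [11] and the lower bounds in [9, 12]. Those works start from layers and derive local equivalence. We derive the layers from local equivalence, which to our knowledge is new. The proof also borrows the commutator argument from Bieberbach's theorem [13] and a two-period argument in the spirit of Fine and Wilf [14].

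## 3 Notations and Definitions

### 3.1 Crystal Notations

A *crystal* $X\subset\mathbb R^3$ is a set of atoms with species. It is invariant under a lattice $\Lambda$ of rank three and has finitely many atoms per cell. Its *covering radius* $R$ is the largest distance from a point of space to $X$. A *motion* is an element of $SE(3)$, and congruence always refers to motions. Balls $B(p,s)$ are open. The neighbors $NB_i$ of an atom $i$ are the other atoms in $B(i,\rho)$, where $\rho$ is the cutoff.

As in [1], let $k_i$ be a nearest neighbor of $i$. Let $t_i$ be a neighbor making the smallest angle in $(0,\pi)$ with $\overrightarrow{ik_i}$. Then $(d_{ij},\alpha_{i\leftarrow j},\beta_{i\leftarrow j})$ are the spherical coordinates of $j$, with pole $\overrightarrow{ik_i}$ and with $\beta$ measured counterclockwise from $t_i$. On the polar axis we put $\beta=0$. The angle $\gamma_{i\leftarrow j}$ is the dihedral angle between the half-planes $ijk_i$ and $ijk_j$.

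### 3.2 Message Passing Scheme

Let $c_0(i)$ be the species of $i$. Define colors by

$$
c_{n+1}(i)=\Big(c_n(i),\ \big\{\{(c_n(j),d_{ij},\alpha_{i\leftarrow j},\beta_{i\leftarrow j}):j\in NB_i\}\ :\ \text{all choices of }(k_i,t_i)\big\}\Big).
$$

Two atoms get the same new color exactly when a motion takes one to the other and matches their colored $\rho$-balls.

**Definition 3.1 (Equivalence).** Crystals $X,X'$ are *$\rho$-equivalent* if they have the same set of colors in every round.

By induction on $n$, this holds whenever their PerCNet graphs agree after deleting $\gamma$, however ties were broken.

Let $X,X'$ be $\rho$-equivalent with $\rho\ge10R$. Every point within $2R$ of $X'$ is then within $R$ of $X'$, so $X'$ also has covering radius at most $R$. There are finitely many atoms modulo the two lattices, so the joint partition into colors eventually stops changing. The resulting *final colors* satisfy:

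> **(S)** If atoms $x,y$ have the same color, some motion takes $x$ to $y$ and the colored ball $B(x,\rho)$ onto the colored ball $B(y,\rho)$.

Double counting the edges between color classes shows that the color frequencies of $X$ and $X'$ agree. Average pooling therefore cannot separate them either.

A periodic coloring that refines the species and satisfies (S) is called *$\rho$-stable*.

### 3.3 Definition of Restacking

We write $z$ for the third coordinate and call it the height.

**Definition 3.2 (Restacking).** A colored crystal $X'$ is a *$w$-restacking* of a colored crystal $X$ if the following holds after moving each by a motion. There are increasing heights $(z_k)_{k\in\mathbb Z}$, unbounded in both directions, and height-preserving motions $g_k$, such that:

1. $g_k$ maps the colored part of $X$ in the slab $z_k-w<z<z_{k+1}+w$ onto the colored part of $X'$ in that slab;
2. $g_k^{-1}g_{k+1}$ is a rotation of order $1,2,3,4$ or $6$ about a vertical line through an atom.

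Thus $X'$ arises by cutting $X$ horizontally and turning the pieces. Each turn preserves a slab of thickness $2w$ around its cut.

## 4 Proof of Completeness up to Restacking

**Theorem 1.** *Let $X$ have covering radius $R$, let $\rho\ge10^{10}R$, and put $w=\rho-3\cdot10^9R$.*

**(a)** *If $X'$ is $\rho$-equivalent to $X$, then $X'$ is a $w$-restacking of $X$ for the final colors.*

**(b)** *If moreover $X'$ is not congruent to $X$, then every motion preserving $X$ preserves the stacking direction up to sign. Also, for some atom $x$, the slab $|z-z(x)|<w$ of $X$ has two independent periods of length at most $5\cdot10^7R$. This slab is preserved by a rotation that fixes $x$ and does not preserve $X$.*

**(c)** *Conversely, if $X'$ is a $\rho$-restacking of $X$ for some $\rho$-stable coloring of $X$, then the two crystals are $\rho$-equivalent.*

We prove the **only if** parts (a) and (b) first. A local congruence can be continued except where all nearby atoms lie on local rotation axes. We show that such places lie along planes or cylinders, use periodicity to reduce to planes, and then assemble the slabs.

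Scale so that $R=1$, and put

$$L=5\cdot10^7,\qquad \rho_0=\rho-L/2 .$$

Then $\rho\ge200L$. Congruent crystals are trivial restackings, so **we assume that $X,X'$ are $\rho$-equivalent and not congruent**. All the lemmas apply to both crystals.

### 4.1 Continuing a Local Congruence

Regard a colored crystal as a function $f$ on $\mathbb R^3$, equal to the final color at an atom and to $0$ elsewhere. For a motion $g$ from $f_1$ to $f_2$, each of which may be either crystal, let

$$r_g(p)=\operatorname{dist}\big(p,\{q:f_2(gq)\ne f_1(q)\}\big).$$

This function is $1$-Lipschitz or identically infinite. We call $g$ an *$s$-match at $p$* if $r_g(p)\ge s$, and an *$s$-symmetry* if also $f_1=f_2$.

The inverse of an $s$-match at $p$ is an $s$-match at $gp$, and matches compose. Hence:

> **(W)** If some $s$-symmetries at $p$ each move $p$ by at most $D$, a word of length $m$ in them and their inverses is an $(s-mD)$-symmetry at $p$.

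Any two atoms of a crystal are joined by a chain of atoms with steps at most $3$. Together with (S), this gives:

> **(C)** Let $A$ be a nonempty set of atoms. If every atom within distance $3$ of $A$ has a color occurring in $A$, then all colors occur in $A$.

Call an atom $x$ *axial* if a nontrivial rotation fixing $x$ is a $(\rho-L)$-symmetry at $x$. Call a point $p$ *singular* if every atom in $B(p,L/10)$ is axial. If $g$ is a $\rho_0$-match at $p$, then $p$ is singular exactly when $gp$ is.

**Lemma 1.** *If $r_g(p)=\rho_0$, then $p$ is singular. Hence on a connected set of nonsingular points, $r_g>\rho_0$ holds everywhere or nowhere.*

*Proof.* Let $x\in B(p,L/10)$ be an atom. Then $\rho-L<r_g(x)<\rho$. By (S) there is a $\rho$-match $h$ at $x$ with $hx=gx$, and necessarily $h\ne g$. The rotation $g^{-1}h$ shows that $x$ is axial. The second claim follows by continuity. ∎

### 4.2 Local Periods

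An *$s$-period at $p$* is a vector **of length at most $L$** whose translation is an $s$-symmetry at $p$. The point $p$ is *$s$-flat* if it has two independent $s$-periods. An $(s+L)$-match at $p$ carries $s$-periods to $s$-periods.

Suppose that $m\le3$ independent $s$-periods at $p$ generate a lattice $T$. By rounding coordinates, every point of their span is within $mL/2$ of $T$. Rounding along a segment joins any two points that differ by a vector of $T$ by a path of basis steps within $mL/2$ of that segment. Therefore

$$f(q)=f(q')\quad\text{if }q,q'\in B(p,s-2L)\text{ and }q-q'\in T. \tag{1}$$

**Lemma 2.** *Let $V$ be a subspace of dimension $2$ or $3$. Suppose that each of two colored crystals $F,F'$ has $10L$-periods spanning $V$ at every point of $o+V$. If $F=F'$ on $(o+V)\cap B(o,4L)$, then $F=F'$ on $o+V$.*

*Proof.* Otherwise let $q\in o+V$ be a mismatch nearest to $o$, and let $e$ be the unit vector from $q$ towards $o$. Choose $u$ and $v$ within $3L/2$ of $2Le$, in the period lattices at $q$ of $F$ and $F'$ respectively. The points $q+u$, $q+v$ and $q+u+v$ are closer to $o$ than $q$ is, and lie in $B(q,8L)$. By (1),

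$$
\begin{aligned}
F(q)&=F(q+u)=F'(q+u)=F'(q+u+v)\\
&=F(q+u+v)=F(q+v)=F'(q+v)=F'(q),
\end{aligned}
$$

a contradiction. ∎

**Lemma 3.** *No point has three independent $50L$-periods.*

*Proof.* Suppose $p$ does. By (1), every atom in $B(p,3L)$ has the color of an atom in $B(p,2L)$. By (C), all colors occur in $B(p,2L)$. By (S), every point of both crystals then has three independent $47L$-periods.

Let $f,f'$ be the two colored crystals, and let $g$ be a $\rho$-match between them at an atom. Lemma 2 gives $f=f'\circ g$, contrary to our assumption. ∎

The $50L$-periods at a $50L$-flat point $p$ thus span a plane $V(p)$. To spread this plane through the crystal we use the following observation.

> **(D)** Let $S$ be a plane or a circular cylinder with its intrinsic flat metric, and let $Y\subset S$ be nonempty and locally finite. Suppose each $y\in Y$ has a rank-two lattice $T_y$ of translations of the unrolled surface, with basis vectors of length at most $L$, such that $y+u\in Y$ whenever $u\in T_y$ and $|u|\le3L$. Then every point of $S$ is within $L$ of $Y$.

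Indeed, suppose $y\in Y$ is nearest to $o\in S$, at distance $\delta>L$. Move from $y$ towards $o$ by $\min(\delta,2L)$ and round to $y+T_y$. The rounding error is at most $L$, so we reach a point of $Y$ nearer to $o$.

**Lemma 4.** *If $p$ is $s$-flat with $100L\le s\le\rho-L$, then every point of $p+V(p)$ is $(s-2L)$-flat. All $100L$-flat points of a crystal have the same plane $V(p)$.*

*Proof.* Take an atom $x$ within distance $1$ of $p$. By (S), all atoms of its color are $(s-1)$-flat. Let $Y$ consist of those atoms $y$ of this color that lie in $x+V(p)$ and have $V(y)=V(p)$.

For $y\in Y$, let $T_y$ be generated by two independent $(s-1)$-periods at $y$. If $u\in T_y$ and $|u|\le3L$, then $y+u$ has the same color by (1). The two periods are still $50L$-periods at $y+u$, so $y+u\in Y$. By (D), every point of $p+V(p)$ is within $L+1$ of $Y$. It is therefore $(s-2L)$-flat with plane $V(p)$.

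If $V(p)\ne V(p')$, the planes $p+V(p)$ and $p'+V(p')$ meet in a point that contradicts Lemma 3. ∎

When $100L$-flat points exist, we call their common plane direction *horizontal*. Lemma 4 implies:

> **(H)** A $101L$-match at a $100L$-flat point takes horizontal planes to horizontal planes.

### 4.3 The Structure near a Singular Point

Call a motion *small* if its linear part $A$ satisfies $\|A-I\|\le1/4$ in operator norm. Its rotation angle is then less than $0.26$. Two nontrivial small elements of $SO(3)$ commute exactly when they have the same axis.

**Lemma 5.** *Let $a,b$ be small $s$-symmetries at $p$ that move $p$ by at most $2L$, where $s\ge50L$. Then $ab=ba$, or $p$ is $(s-12L)$-flat.*

*Proof.* Take $p=0$, and write $A,B$ for the linear parts. Put

$$\nu(a)=\max\big(\|A-I\|,\ |a0|/(8L)\big),\qquad [a,b]=a^{-1}b^{-1}ab.$$

We have $AB-BA=(A-I)(B-I)-(B-I)(A-I)$ and $ab0-ba0=(A-I)b0-(B-I)a0$. Hence

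$$\nu([a,b])\le2\nu(a)\nu(b). \tag{2}$$

Suppose first that $AB\ne BA$. Let $c=[a,b]$, with linear part $C\ne I$. If $C$ commutes with $[C,A]$, then it commutes with $A^{-1}CA$, so the small rotation $A$ fixes the axis of $C$. This cannot hold for both $A$ and $B$. Hence one of the pairs $(c,[c,a])$ and $(c,[c,b])$ again has noncommuting linear parts.

If the old pair has $\nu\le\varepsilon\le1/4$, the new pair has $\nu\le\varepsilon/2$ by (2). Its words have length at most $10$, so by (W) the radius drops by at most $80L\varepsilon$. Repeating this step indefinitely loses at most $40L$ in total. We obtain nontrivial $10L$-symmetries at $0$ that tend to the identity. Since atoms are isolated, these eventually fix three noncollinear atoms, which is impossible.

So $AB=BA$, and $c$ is a translation by a vector $u$ with $|u|\le L$. Suppose $u\neq0$. We may assume $A\ne I$. Its axis vector $e$ is also fixed by $B$. The map $g\mapsto e\cdot g0$ is a homomorphism on $\langle a,b\rangle$, so $u\perp e$. Thus $u$ and $Au$ are independent. They are the translation vectors of $c$ and $aca^{-1}$, which are $(s-12L)$-symmetries by (W). ∎

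A *screw about $\ell$* is a motion preserving the line $\ell$ and its direction. Call an atom $x$ *coiled with axis $\ell$* if $x\notin\ell$ and there are two small screws about $\ell$ with the following properties. Both are $(\rho-2L)$-symmetries at $x$. On the unrolled cylinder through $x$ with axis $\ell$, they act by independent translations of length at most $L$. Angles are taken in $(-\pi,\pi)$, and at least one of the two screws has nonzero angle.

**Lemma 6.** *If $p$ is singular, then some atom of $B(p,L/10)$ is $(\rho-20L)$-flat or coiled.*

*Proof.* Let $M=44^3$ and $K=3M+1$. Take a $K\times K\times K$ grid of spacing $20$ centered at $p$, and choose an atom within distance $1$ of each grid point. These atoms lie in $B(p,L/10)$, so they are axial. Replace each of their rotations by a power with angle in $[2\pi/3,4\pi/3]$.

The exponential map from $[-\pi,\pi]^3$ onto $SO(3)$ is $1$-Lipschitz. Cutting the cube into $M$ equal cubes therefore divides $SO(3)$ into $M$ classes of diameter at most $1/4$. Give each grid point the class of its rotation.

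On each of the $3K^2$ grid lines, at most $M$ points are alone in their class. Since $3MK^2<K^3$, some grid point has a partner of its class in each coordinate direction. Denote the four atoms by $x,x_1,x_2,x_3$, their rotations by $\sigma,\sigma_i$, and the linear parts by $Q,Q_i$.

The motions $\tau_i=\sigma_i\sigma^{-1}$ are small $(\rho-2L)$-symmetries at $x$. Their displacements are

$$v_i=\tau_ix-x=(I-Q_i)(x_i-x),\qquad |v_i|\le0.4L.$$

We claim that

$$\text{no line through }0\text{ is within }|v_i|/5\text{ of }v_i\text{ for all three }i. \tag{3}$$

Divide $x_i-x$ by the signed distance between the two grid points. The result is within $0.1$ of the basis vector $e_i$. So the equally rescaled $v_i$ has length at most $2.2$ and is within $0.45$ of $(I-Q)e_i$. If (3) failed, all columns of $I-Q$ would be within $0.89$ of one line. Then $I-Q$ would be within $0.89\sqrt3$ of a matrix of rank at most one. But its second singular value is at least $\sqrt3$. This proves (3).

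If two of the $\tau_i$ do not commute, then $x$ is $(\rho-14L)$-flat by Lemma 5. If all are translations, then $x$ is $(\rho-2L)$-flat by (3).

Otherwise they commute, and one has nonzero angle and an axis $\ell$. The others preserve $\ell$ and are small, so all three are screws about $\ell$. By (3), $x\notin\ell$.

Let $u_i$ be the unrolled translation of $\tau_i$, viewed as a tangent vector at $x$. The estimate $|e^{\mathrm i\theta}-1-\mathrm i\theta|\le\theta^2/2$ gives $|v_i-u_i|\le0.13|u_i|$. Hence $|u_i|\le L$ and $|v_i-u_i|\le|v_i|/5$. By (3), two of the $u_i$ are independent, so $x$ is coiled. ∎

### 4.4 From Cylinders to Planes

**Lemma 7.** *Every singular point is $(\rho-30L)$-flat.*

*Proof.* Call an atom *curved* if it is coiled and not $(\rho-20L)$-flat. By (S), this depends only on its color. If there are no curved atoms, Lemma 6 finishes the proof. Assume there are some.

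Let $x,y$ be curved with $|x-y|\le3L$, and take a defining screw of nonzero angle for each. Both screws are $(\rho-5L)$-symmetries at $x$, and they move $x$ by at most $L+3L/4$. Since $x$ is not $(\rho-17L)$-flat, they commute by Lemma 5, and so have the same axis. In particular, each curved atom has a unique axis and a unique cylinder. Below, "cylinder" means one of these.

Let $S$ be the cylinder of $x$. Let $Y$ be the set of atoms on $S$ with the color and the axis of $x$. For $y\in Y$, its two screws generate a lattice $T_y$. If $u\in T_y$ and $|u|\le3L$, a path of basis steps joins $y$ to $y+u$ within distance $4L$ of $y$. So $y+u$ has the same color, and by the previous paragraph the same axis.

By (D), every point of $S$ is within $L$ of $Y$. It follows that

$$\text{two cylinders at distance less than }L\text{ are coaxial.} \tag{4}$$

*Case 1: some cylinder $S$ contains a $(\rho-25L)$-flat point.* Then one atom of $Y$ is $(\rho-26L)$-flat, hence all are, and every point of $S$ is $(\rho-27L)$-flat. Applying (H) to a defining screw of nonzero angle shows that the axis of $S$ is vertical. So every horizontal plane meets $S$. By Lemma 4, every point of space is $(\rho-29L)$-flat.

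*Case 2: no cylinder contains such a point.* We derive a contradiction in three steps.

First we find a large connected nonsingular region. Let $E$ be the closure of the union of the horizontal planes through $(\rho-21L)$-flat points. This set may be empty. Its points are $(\rho-24L)$-flat by Lemma 4, so every cylinder has distance at least $L$ from $E$. By Lemma 6, each singular point lies in $E$ or within $L/10$ of a cylinder.

There are finitely many cylinders modulo $\Lambda$, so each solid cylinder lies in a maximal one. Solid cylinders with disjoint boundaries are nested or disjoint. By (4), distinct maximal ones are therefore at least $L$ apart.

Let $\Omega$ be the complement of $E$ and of the closed $L/10$-neighborhoods of the maximal solid cylinders. It contains no singular point. Every component $U$ of $\mathbb R^3\setminus E$ is convex. The set $U\cap\Omega$ is connected, since a segment in $U$ can be diverted around each of the finitely many neighborhoods that it meets.

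Next we find a screw that continues through this region. Let $S$ bound a maximal solid cylinder with axis $\ell$. Let $x$ be a curved atom with cylinder $S$, and let $\tau$ be one of its screws with nonzero angle. By (S), there are $\rho$-symmetries $h_1,h_2$ at $x$ with $h_jx=\tau^jx$. They preserve $\ell$, by uniqueness of the axis.

Screws about $\ell$ act freely off $\ell$. So if $h_j$ preserves the direction of $\ell$, then $h_j=\tau^j$. If both reverse it, then $h_2h_1^{-1}=\tau$. In either case some $\eta\in\{\tau,\tau^2\}$ is a $\rho$-symmetry at a point of $S$. Its angle $\theta$ satisfies $0<|\theta|<\pi/3$.

Let $S^+\subset\Omega$ be the coaxial surface at distance $L/5$ outside $S$. Let $\Omega_0$ be the component of the nonsingular set that contains $S^+$. Each of $r_\eta$ and $r_{\eta^{-1}}$ is at least $\rho-L/5$ somewhere on $S^+$. By Lemma 1, both exceed $\rho_0$ throughout $\Omega_0$. Also $\Omega_0\supset U\cap\Omega$, where $U$ is the component containing $S$.

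Finally we show that $\eta$ cannot exist. If $E\ne\emptyset$, then $\ell$ is horizontal, because $S$ misses $E$. A boundary point $q$ of $U$ lies in $E$ and in the closure of $U\cap\Omega$, so $r_\eta(q)\ge\rho_0$. By (H), $\eta$ takes horizontal planes to horizontal planes. This is impossible for the angle $\theta$ about a horizontal axis.

If $E=\emptyset$, then $\Omega$ is connected and $\Lambda$-invariant, so $\Omega_0$ is $\Lambda$-invariant. The sets $\eta^{\pm1}\Omega_0$ are connected, nonsingular and contain $S^+$, so $\eta\Omega_0=\Omega_0$. The atoms at distance less than $2$ from $\Omega_0$ therefore form a crystal preserved by $\eta$. The linear part of $\eta$ preserves the translation lattice of that crystal, so its trace is an integer. But $2<1+2\cos\theta<3$. ∎

### 4.5 Assembling the Slabs

Let $g_0$ be a $\rho$-match from $X$ to $X'$ at an atom. The crystals are not congruent, so $r_{g_0}$ takes the value $\rho_0$. By Lemmas 1 and 7, $X$ has a $(\rho-30L)$-flat point, and likewise so does $X'$. Rotate both so that their horizontal planes are the level sets of $z$. Put $H=\rho-50L$.

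**Lemma 8.** *If $r_g(p)\ge\rho_0$, then $g$ takes horizontal planes to horizontal planes, and it has no mismatch in the slab $|z-z(p)|<H$.*

*Proof.* Either $r_g\equiv\infty$ or $r_g$ takes the value $\rho_0$. In both cases $g$ is a $\rho_0$-match at a $(\rho-30L)$-flat point, and (H) gives the first claim.

If $r_g>\rho_0$ on the horizontal plane through $p$, the second claim is clear. Otherwise $r_g(p')=\rho_0$ at a point $p'$ of that plane. Then $p'$ is $(\rho-30L)$-flat, and so is $gp'$. By Lemma 4, both $f_1$ and $f_2\circ g$ have two independent horizontal $10L$-periods at every point of the slab. Apply Lemma 2 in each horizontal plane of the slab, with $o$ on the vertical line through $p'$. ∎

*Proof of Theorem 1(b).* A motion preserving $X$ preserves its final colors, so it preserves the horizontal direction by Lemma 8.

Choose $p$ with $r_{g_0}(p)=\rho_0$. It has two independent $(\rho-30L)$-periods. For each such period $u$, apply Lemma 2 as above to $f$ and $f(\cdot+u)$. This shows that $u$ is a period of the whole slab $|z-z(p)|<H$.

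Take an atom $x$ within distance $1$ of $p$, and a $\rho$-match $h$ at $x$ with $hx=g_0x$. By Lemma 8, the rotation $g_0^{-1}h$ preserves the slab $|z-z(x)|<H-1$. If it preserved $X$, then $g_0$ would be a $\rho$-match at $x$. But $r_{g_0}(x)\le\rho_0+1$. ∎

Since $X$ is a finite union of cosets of $\Lambda$, each period of this slab has a nonzero multiple in $\Lambda$. Hence the translations preserving any horizontal slab of $X$ that contains an atom form a lattice of rank two. A rotation about a vertical line that preserves such a slab has order $1,2,3,4$ or $6$.

*Proof of Theorem 1(a).* It remains to choose the matches so that none of them reverses heights. Call $X$ *reversible* if every atom $x$ is fixed by a height-reversing motion that preserves the colored slab $|z-z(x)|<H-L$. Put $H'=H-L$ if $X$ is reversible, and $H'=H$ otherwise.

*Claim.* Suppose a height-preserving motion $g$ matches $X$ to $X'$ on $|z-\zeta|<H'$. Then there is an atom $x$ with $\zeta+1\le z(x)\le\zeta+L$, and a height-preserving motion $g'$ with $g'x=gx$ that matches on $|z-z(x)|<H'$.

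For each atom $x$ in this range, (S) and Lemma 8 give a match $h_x$ on $|z-z(x)|<H$ with $h_xx=gx$. If some $h_x$ preserves heights, we are done. If $X$ is reversible, we can correct any height-reversing $h_x$ by the motion at $x$, and are again done.

In the remaining case, $X$ is not reversible and every $h_x$ reverses heights. Then $\sigma_x=g^{-1}h_x$ fixes $x$, reverses heights, and preserves the colored slab $|z-z(x)|<H-L$.

Choose atoms $x_1,x_2$ in the range with $z(x_2)-z(x_1)\ge3$. Let $A$ be the set of atoms with heights in $[z(x_1),z(x_2)]$. An atom at most $3$ above or below this interval is mapped into $A$ by $\sigma_{x_2}$ or $\sigma_{x_1}$. By (C), all colors occur in $A$.

So every atom $y$ is taken to some $x\in A$ by a $\rho$-symmetry $k$ at $y$. By Lemma 8, the motions $k^{-1}\sigma_xk$ show that $X$ is reversible. This contradiction proves the claim. The same proof works downwards.

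Move $X'$ so that $g_0$ is the identity. Start from the atom at which $g_0$ is a $\rho$-match, and apply the claim repeatedly in both directions. We obtain heights with $1\le z_{k+1}-z_k\le L$, and height-preserving matches $g_k$ on $|z-z_k|<H-L$.

Since $w\le H-2L$, condition 1 of Definition 3.2 holds. Each $g_k^{-1}g_{k+1}$ preserves heights, fixes an atom and preserves a slab around that atom. This gives condition 2. ∎

We now prove the **if** part, which does not need a large cutoff.

*Proof of Theorem 1(c).* Every ball of radius $\rho$ lies in one of the slabs of Definition 3.2. So each atom of either crystal has an atom of the same color in the other, with a congruent colored $\rho$-ball. Thus the given coloring satisfies (S) on the two crystals together. By induction, $c_n$ is a function of the given color, and the crystals are $\rho$-equivalent. ∎

**Corollary 2.** *Let $\rho\ge10^{10}R$. Every crystal that is $\rho$-equivalent to $X$ is congruent to $X$ in each of the following cases:*

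1. *$X$ has a cubic space group;*
2. *no slab of $X$ of thickness $\rho$ has two independent periods of length at most $5\cdot10^7R$.*

*Proof.* Every cubic point group contains the rotation group of the tetrahedron, which preserves no line. Also $2w\ge\rho$. Both cases now follow from Theorem 1(b). ∎

## 5 Examples and Ablation Studies

### 5.1 Restacking Occurs at Every Cutoff

The following is a thick-layer version of the constructions in [9, 12]. Fix an integer $m\ge\max(2\rho,2)$. At each integer height $k$, place the layer

$$\mathbb Z^2+\tfrac14\,\epsilon(\lfloor k/m\rfloor)\,e_1,$$

where $\epsilon(j)=j$ for $X$ and $\epsilon(j)=j\bmod2$ for $X'$. Both covering radii are at most $\sqrt3/2$.

Color the layers by $k\bmod m$. This coloring of $X$ is $\rho$-stable, since atoms of one color are related by translations of the colored crystal. A half-turn about a vertical line through an atom preserves its block of $m$ layers and reverses the offset of the next block. So $X'$ is a $\rho$-restacking of $X$, with cuts in the middle of the blocks.

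The crystals are not congruent. In both, the periods of length $1$ span the horizontal plane. Their projections to that plane have four and two points per unit square, respectively.

### 5.2 Restoring the Torsion Angle

Add $\gamma$ to the scheme of Section 3.2, treating ties symmetrically by recording its values for all choices of $k_j$. The new scheme is at least as strong as the old one at cutoff $\rho$.

The atom $k_j$ lies within $2R$ of $j$. Each new update is therefore a motion-invariant function of the colored ball of radius $\rho+2R$. By induction, the new scheme is at most as strong as the old one at cutoff $\rho+2R$.

So, under this treatment of ties, **$\gamma$ is worth at most $2R$ of cutoff**. Parts (a) and (b) of Theorem 1 hold for the full representation, and part (c) holds with $\rho+2R$ in its hypothesis. In particular, Section 5.1 with $m\ge2(\rho+2R)$ defeats it. Rules that break ties by atom numbering or coordinate axes are not covered by this comparison.

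### 5.3 Removing the Sign of $\beta$

The definition in [1] measures $\beta$ counterclockwise. If one uses the unsigned angle between two normal vectors instead, Theorem 1(a) fails.

Fix an integer $m>2\rho$. Start from $\mathbb Z^3$, give the columns over $(m\mathbb Z)^2$ a second species, and raise them by $1/4$. Call the result $X$. To obtain $X'$, lower the columns over $(2m\mathbb Z)^2$ by $1/4$ instead of raising them.

Color atoms by their first two coordinates modulo $m$. A $\rho$-ball meets at most one displaced column. So equally colored atoms have neighborhoods related by a translation, possibly composed with a horizontal mirror. The unsigned scheme cannot separate the two crystals.

However, every plane through a lowered atom of $X'$ passes within distance $1$ of a raised atom. A nonvertical plane meets every column. A vertical plane contains a raised column if its slope is rational, and passes arbitrarily close to one otherwise.

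The squared distance between a lowered atom and a raised atom is not an integer. In $X$, all squared distances between atoms of the second species are integers. Hence $X'$ is not a $w$-restacking of $X$, in any direction, for any $w>1$.

## 6 Conclusion

At a cutoff of a fixed multiple of the covering radius, message passing on $(d,\alpha,\beta)$ determines every crystal up to restacking. Cubic crystals are determined outright. Restacking persists at every cutoff, even when $\gamma$ is used with symmetric treatment of ties.

Three questions remain open: the best constant in Theorem 1, the additive gap between parts (a) and (c), and the classification for unsigned angles, where columns can also be flipped.

## References

[1] J. Huang, Q. Xing, J. Ji, B. Yang. PerCNet: Periodic complete representation for crystal graphs. arXiv:2312.14936.

[2] L. Wang, Y. Liu, Y. Lin, H. Liu, S. Ji. ComENet: Towards complete and efficient message passing for 3D molecular graphs. NeurIPS 2022.

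[3] K. Yan et al. Complete and efficient graph transformers for crystal material property prediction. arXiv:2403.11857.

[4] C. K. Joshi, C. Bodnar, S. V. Mathis, T. Cohen, P. Liò. On the expressive power of geometric graph neural networks. ICML 2023.

[5] Y. Sverdlov, N. Dym. On the expressive power of sparse geometric MPNNs. ICLR 2025.

[6] S. Dewar, B. Schulze, S. Tanigawa, L. Theran. Uniquely realizable crystal structures: global rigidity of periodic frameworks. arXiv:2510.19529.

[7] N. Dym, T. Amir, G. C. Dang, C. Morris. A complete geometric message-passing architecture for point clouds. arXiv:2611.26384.

[8] O. Anosova, V. Kurlin. An isometry classification of periodic point sets. DGMM 2021.

[9] N. Dolbilin. Delone sets: local identity and global symmetry. arXiv:1608.06842.

[10] N. Dolbilin, A. Garber, U. Leopold, E. Schulte. On the regularity radius of Delone sets in $\mathbb R^3$. arXiv:1909.05805.

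[11] K. Dornberger-Schiff. On order-disorder structures (OD-structures). Acta Cryst. 9 (1956).

[12] I. A. Baburin et al. On the origin of crystallinity: a lower bound for the regularity radius of Delone sets. arXiv:1804.05035.

[13] P. Buser. A geometric proof of Bieberbach's theorems on crystallographic groups. Enseign. Math. 31 (1985).

[14] N. J. Fine, H. S. Wilf. Uniqueness theorems for periodic functions. Proc. Amer. Math. Soc. 16 (1965).
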